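\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kmin}{\mathcal{K}_{\min}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\conv}{\operatorname{conv}}

\title{Additive, monotone and share-invariant values of incomplete
cooperative games: a classification by stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bok and \v{C}ern\'y defined the average value of a minimal incomplete game by
averaging its extreme 1-convex extensions, and they asked what happens when
more coalitions are known. We study all incomplete games, on all finite player
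sets, that have a 1-convex extension and in which the singletons and the grand
coalition are known. The other known coalitions are arbitrary.

We impose five axioms. A value selects one of the $\tau$-values of the
extensions, and it depends anonymously on the set of these vectors. It is
additive when these sets add, and it satisfies a weak monotonicity condition.
Finally, it is unaffected when all players are divided among shareholders in
the same proportions.

We determine every value with these properties. Each is a unique mixture of
values of two kinds. A \emph{stable average} is the expected maximiser of a
weighted sum of payoffs, with independent weights from a L\'evy stable law. A
\emph{serial average} maximises or minimises the payoffs of randomly drawn
players according to a thinning-invariant sequence of signs. All of them
extend the average value. If the proportions may differ between players, only
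the Cauchy average remains. The same classification holds for core selections
on classical balanced games, where it includes the Steiner point and the
Alexia value.
\end{abstract}

\tableofcontents

\section{Introduction}

An incomplete cooperative game specifies the worth of some coalitions only.
The model goes back to Willson~\cite{Wil}. A common approach is to assume that
the hidden complete game belongs to a given class, to describe its possible
completions, and to derive payoffs from them. This was done for superadditive
games in~\cite{MI}, and positive and convex extensions were studied
in~\cite{CBHH}.

Bok and \v{C}ern\'y~\cite{BC} treated 1-convex extensions. When only the
singletons and the grand coalition are known, they averaged the extreme
extensions, obtained the \emph{average value}, and axiomatised it by means of
additivity and symmetry. They also considered games with a known upper vector,
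and they left other families of known coalitions for future work. Later papers
deal with player-centered families~\cite{CG} and with intersection-closed
families~\cite{Cer}, for other classes of extensions.

For a general family it is not clear how the extreme extensions should be
weighted. Equal weights destroy additivity (Example~\ref{ex}). It is not even
clear that an additive value has to be an average with coherent weights. We
answer both questions under five axioms, for all families that contain the
singletons and the grand coalition. The axioms do not mention probability, yet
they lead to the stable laws of the general central limit theorem.

\subsection{Results and structure of the paper}

\begin{itemize}
\item Section~\ref{sec:mot} relates the problem to earlier work, and
Section~\ref{sec:pre} fixes the notation.
\item Section~\ref{sec:games} treats arbitrary known coalitions.
\begin{itemize}
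\item Theorem~\ref{main} is the main result. The values satisfying
plausibility, anonymity, additivity, monotonicity and share invariance are
exactly the mixtures of stable and serial averages. The theorem also applies
to the core of classical balanced games.
\item Theorem~\ref{rep} is the first half of the proof. It represents each
such value by a unique exchangeable random ordering of payoff transfers.
\end{itemize}
\item Section~\ref{sec:ord} is the second half. Theorem~\ref{inv} determines
all exchangeable random orderings that are invariant under taking weighted
averages in blocks.
\item Section~\ref{sec:two} singles out two values. Invariance under
player-dependent shares characterises the Cauchy average among the values of
Theorem~\ref{main}, and a fair-share bound characterises the average of
lexicographic maxima (Theorems~\ref{cauchy} and~\ref{alexia}).
\item Section~\ref{sec:con} lists open questions.
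\end{itemize}

\section{Motivation}\label{sec:mot}

\paragraph{Additive core selections.}
The Shapley value is additive, but it can lie outside a nonempty core. It is
natural to look for core selections that are additive whenever cores add. One
is the Alexia value, the average of the lexicographic maxima of the
core~\cite{TBLQ,FTB}. Tijs~\cite{Tijs} proposed it and already had partially
defined games in view. Kongo et al.~\cite{KFBT} characterised it through an
average consistency property. Another is the Steiner point, studied for cores
by Pechersky~\cite{Pec}. Its classical characterisation uses all
rotations~\cite{Sch}, which have no evident meaning for games.
Theorem~\ref{main} places both in one family and shows that this family is
complete under our axioms.

\paragraph{Large markets.}
For non-atomic market games, Hart~\cite{Hart} averaged the core with normal
weights and Mertens~\cite{Mer} with Cauchy weights. Haimanko~\cite{Hai} and
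Edhan~\cite{Edh} axiomatised the Mertens value as a core selection. These are
the closest results known to us. They characterise one value on a continuum of
players, and Theorem~\ref{cauchy} is a finite counterpart with different
axioms. Our main theorem only compares games in which all players are
subdivided alike, and it describes the whole range of values that this permits.

\paragraph{Random weights.}
Representing a linear choice rule by a random linear objective is the idea
behind random expected utility~\cite{GP}. The role of lexicographic orders in
additive selections appears in~\cite{Ziv}. Here only a single payoff vector is
given, so the distribution has to be constructed. Stable behaviour is
extracted from block combinations in the work of Krivine~\cite{Kri} and
Aldous~\cite{Ald} on Banach spaces. Section~\ref{sec:ord} is in that spirit,
but it needs coefficients that work for all distributions at once.

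\section{Preliminaries}\label{sec:pre}

Player sets $N$ are finite and nonempty. We write $n=|N|$,
$x(S)=\sum_{i\in S}x_i$ and $[r]=\{1,\dots,r\}$, and $e_i$ is a unit vector. A
\emph{share vector} is a nonnegative rational vector $q=(q_1,\dots,q_r)$ with
sum $1$. The uniform one is $\bar q_r$. For $x\in\R^N$, the vector
$x\otimes q\in\R^{N\times[r]}$ has entries $x_iq_k$. We call $(i,k)$ an
\emph{agent} of player $i$, and we put $P\otimes q=\{x\otimes q: x\in P\}$.

\subsection{Convex sets and orderings}

Let $\PP_N$ consist of the nonempty polytopes that lie in some hyperplane
$x(N)=c$ and are described by inequalities with rational coefficients and real
right-hand sides. Their edges have rational directions. By Fourier--Motzkin
elimination, such descriptions survive rational linear maps, so $\PP_N$ is
closed under Minkowski addition. We write $h_P(w)=\max_{x\in P}w\cdot x$. If
$P$, $Q$ and $P\cup Q$ are nonempty, compact and convex, then
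\cite[Section~3.1]{Sch}
\begin{equation}\label{val}
P+Q=(P\cup Q)+(P\cap Q).
\end{equation}

Let $H$ be the space of finitely supported rational sequences
$(a_i)_{i\in\NN}$ with sum zero. Let $H_n$ be the subspace supported on $[n]$.

\begin{definition}
An \emph{ordering} $\omega$ gives a sign to every nonzero $a\in H$, so that
$a$ and $-a$ have opposite signs and sums of positive vectors are positive.
Player $i$ is \emph{heavier} than $j$ if $e_i-e_j$ is positive.
\end{definition}

The orderings form a compact metrisable space $\Omega$ in the product topology.
A rationally independent sequence of real weights $w$ induces the ordering
$a\mapsto\operatorname{sign}(a\cdot w)$. Conversely, by Gordan's alternative,
any ordering agrees with some real weights on any finite set of vectors.

It follows that for $N\subset\NN$, each $P\in\PP_N$ has a unique vertex
$P^\omega$ from which all edges lead in negative directions. It maximises
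$w\cdot x$ whenever $w$ agrees with $\omega$ on the edge directions. The map
$\omega\mapsto P^\omega$ is continuous, and
$(P+Q)^\omega=P^\omega+Q^\omega$.

Identify $\NN\times[r]$ with $\NN$ by $(i,k)\mapsto(i-1)r+k$. Let $L_q\omega$
give $a$ the sign that $\omega$ gives $a\otimes q$. For real weights this means
that player $i$ receives the weight $\sum_kq_kw_{(i,k)}$. The map $L_q$ is
continuous, and
\begin{equation}\label{Lq}
(P\otimes q)^\omega=P^{L_q\omega}\otimes q .
\end{equation}
We use the same symbol for its action on laws, that is, on Borel probability
measures on $\Omega$. Convergence of laws is weak convergence. A law is
\emph{exchangeable} if finite permutations of $\NN$ preserve it. It is
\emph{invariant} if it is exchangeable and every $L_q$ preserves it.

\subsection{Classical and incomplete cooperative games}

A complete game is a function $v\colon2^N\to\R$ with $v(\emptyset)=0$. Put
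$b_i=v(N)-v(N\setminus i)$ and $g(S)=b(S)-v(S)$. The game is \emph{1-convex}
if $0\le g(N)\le g(S)$ for all nonempty $S$. Its $\tau$-value is then
\[
\tau_i(v)=b_i-g(N)/n,
\]
and this is also its nucleolus~\cite{Dri}.

An incomplete game $(N,\K,v)$ has $v$ defined only on $\K\subseteq2^N$. We
always assume that $\K$ contains
$\Kmin=\{\emptyset,N\}\cup\{\{i\}:i\in N\}$. The game is \emph{minimal} if
$\K=\Kmin$. The set of 1-convex games agreeing with $v$ on $\K$ is
$C_1^n(v)$, and its extreme points are the \emph{extreme games}. Let $\D$ be
the class of all incomplete games with $C_1^n(v)\ne\emptyset$, on all player
sets. Put
\begin{align*}
T(v)&=\{\tau(\hat v):\hat v\in C_1^n(v)\},\\
C(v)&=\{x: x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\in\K\}.
\end{align*}
For a complete game, $C(v)$ is the core, and the game is \emph{balanced} if
the core is nonempty. A \emph{value} assigns a vector in $\R^N$ to each game of
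its domain. The average value of a minimal game gives player $i$ the payoff
$v(i)+\Delta/n$, where $\Delta=v(N)-\sum_jv(j)$~\cite{BC}.

\subsection{Stable laws}

Let $\Theta=\big((0,2)\times[-1,1]\big)\cup\{(2,0)\}$. Up to increasing affine
maps, the nondegenerate stable laws correspond bijectively to the pairs
$(\alpha,\beta)\in\Theta$. We fix one representative $S_{\alpha,\beta}$ of
each. For $\alpha<2$, the right and left tails of its L\'evy measure are
proportional to $(1\pm\beta)x^{-\alpha}$. The law $S_{2,0}$ is normal and
$S_{1,0}$ is Cauchy.

All these laws have densities. A convex combination of independent copies of a
stable variable $X$ is distributed as an increasing affine image of $X$. The
mean of two copies is distributed as $X$ itself only in the Cauchy case, and
then this holds for every convex combination.

We use the following case of the convergence criterion
in~\cite[Section~25]{GK}. Let $Z_m=\sum_kX_{mk}$ be finite sums of independent
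variables. Assume that, for every $x>0$,
\[
\max_k\Pr(|X_{mk}|>x)\to0\qquad\text{and}\qquad
\sum_k\Pr(\pm X_{mk}>x)\to k_\pm x^{-\alpha},
\]
where $0<\alpha<2$ and $k_\pm\ge0$. Assume also that the upper and lower limits
in $m$ of $\sum_k\operatorname{Var}(X_{mk}1_{|X_{mk}|\le x})$ tend to $s^2$ as
$x\to0$. Then suitable translates of $Z_m$ converge to an infinitely divisible
law with L\'evy tails $k_\pm x^{-\alpha}$ and Gaussian variance $s^2$.

\section{Incomplete games with arbitrary known coalitions}\label{sec:games}

\subsection{Description of the set of $\tau$-values}

\begin{lemma}\label{T}
If $v\in\D$, then $T(v)\in\PP_N$ and $T(v)\subseteq C(v)$, and each vertex of
$T(v)$ is the $\tau$-value of an extreme game. If $v$ is an incomplete game
with $C(v)\ne\emptyset$ and no known coalition of size $n-1$, then $v\in\D$
and $T(v)=C(v)$.
\end{lemma}
\begin{proof}
If $\hat v$ is 1-convex and $x=\tau(\hat v)$, then
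$x(S)\ge b(S)-g(N)\ge\hat v(S)$ for nonempty $S$. So $T(v)$ lies in the bounded
set $C(v)$, and the polyhedron $C_1^n(v)$ is bounded from above. As $\tau$ is a
rational linear map on $C_1^n(v)$, we get $T(v)\in\PP_N$. The preimage of a
vertex is a nonempty face without lines, so it contains an extreme game.

For the second claim, take $x\in C(v)$ and give each unknown coalition $S$ the
worth $x(S)$. The resulting game has $b=x$ and $0=g(N)\le g(S)$. It is
therefore 1-convex with $\tau$-value $x$.
\end{proof}

After replication, every member of $\PP_N$ occurs. The argument is the equal
treatment property familiar from Debreu and Scarf~\cite{DS}. For $P\in\PP_N$
and $r\ge3$, define a game on $N\times[r]$ by
\[
v_{P,r}(S)=\min\{y(S):y\in P\otimes\bar q_r\},
\]
where all coalitions are known except those of size $rn-1$.

\begin{lemma}\label{real}
For all sufficiently large $r$, we have $v_{P,r}\in\D$ and
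$T(v_{P,r})=P\otimes\bar q_r$.
\end{lemma}
\begin{proof}
Write $P=\{x:x(N)=c,\ a^j\cdot x\ge c_j\text{ for all }j\}$ with integer vectors
$a^j$. By adding multiples of the equation and taking $r$ large, we may assume
that their entries lie in $\{0,\dots,r-2\}$. Clearly
$P\otimes\bar q_r\subseteq C(v_{P,r})$.

Let $y\in C(v_{P,r})$. A coalition with exactly one agent of each player is
known and has worth $c/r$. It belongs to a partition into $r$ such coalitions,
so it receives exactly $c/r$. Exchanging one agent shows that
$y=x\otimes\bar q_r$ for some $x$. A coalition with $a^j_i$ agents of each
player $i$ is known as well, and it gives $a^j\cdot x\ge c_j$. Hence $x\in P$,
and Lemma~\ref{T} applies.
\end{proof}

\subsection{Values}

The first candidate is the $\tau$-value of the centre of gravity of the
extreme games. One additional known coalition already makes it fail
additivity.

\begin{example}\label{ex}
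Let $N=[4]$ and $\K=\Kmin\cup\{\{1,2\}\}$, with $v_t(i)=0$, $v_t(N)=1$ and
$v_t(\{1,2\})=t$, where $0\le t<1/3$. An extension is determined by its vector
$b$ and by free nonnegative slacks for the unknown pairs. So the extreme games
correspond to the vertices of
\[
\{b: b(N)\ge1,\ b_3+b_4\le1-t,\ b(N\setminus i)\le1\text{ for all }i\}.
\]
For $t=0$ these are $e_1,\dots,e_4$ and $\frac13(1,1,1,1)$.\footnote{The last
one is missing from the list of extreme games in~\cite[Theorem~13]{BC}. By
symmetry, this does not change the average value.} For $t>0$, each of $e_3$ and
$e_4$ is replaced by three vertices. The candidate $f$ thus has
$f_1(v_0)=1/4$, whereas $f_1(v_t)\to5/36$ as $t\downarrow0$.

By Lemma~\ref{T},
$T(v_t)=(1-t)\conv\{e_1,\dots,e_4\}+t\conv\{e_1,e_2\}$. Hence
$T(v_0)+T(v_{2t})=T(v_0+v_{2t})$. But
$f(v_0+v_{2t})=2f(v_t)\ne f(v_0)+f(v_{2t})$ for small $t>0$.
\end{example}

We therefore weight the extreme games differently.

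\begin{definition}
For $(\alpha,\beta)\in\Theta$, let $w_i$, $i\in N$, be independent with law
$S_{\alpha,\beta}$. The \emph{stable average} $\zeta^{\alpha,\beta}(v)$ is the
expectation of the almost surely unique maximiser of $w\cdot x$ over $T(v)$.
\end{definition}

\begin{definition}
A random sequence $\xi=(\xi_1,\xi_2,\dots)$ of signs $\pm1$ is
\emph{thinning-invariant} if its law is unchanged when each term is kept
independently with probability $p$, for every rational $p\in(0,1]$.

Given such a $\xi$, let $I_1,I_2,\dots$ be uniform on $N$, independent of each
other and of $\xi$. Start from $T(v)$, and at step $k$ keep only the points
that maximise $\xi_kx_{I_k}$. The \emph{serial average} $\zeta^\xi(v)$ is the
expectation of the single point that eventually remains.
\end{definition}

Independent identically distributed signs are thinning-invariant. General
thinning-invariant sequences are studied in~\cite{SVW}. The choices
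$\xi\equiv1$ and $\xi\equiv-1$ give the averages of the lexicographic maxima
and minima of $T(v)$. For cores, these are the Alexia and reverse Alexia
values~\cite{TBLQ}. The point $\zeta^{2,0}(v)$ is the Steiner point of $T(v)$.

By Lemma~\ref{T}, each stable or serial average is the $\tau$-value of a convex
combination of extreme games. For a minimal game with $n\ge3$, the set $T(v)$
is the imputation simplex, and each vertex is selected with probability $1/n$.
For $n\le2$ the game is complete and $\tau_i(v)=v(i)+\Delta/n$. So all these
values extend the average value.

\subsection{Axiomatisation}

The axioms are required for all games $v,v'$ in the domain.
\begin{enumerate}
\item[(A1)] (\emph{plausibility}) $f(v)\in T(v)$.
\item[(A2)] (\emph{anonymity}) A bijection of player sets that maps $T(v)$ onto
$T(v')$ maps $f(v)$ to $f(v')$.
\item[(A3)] (\emph{additivity}) If $v,v'$ have the same $N$ and $\K$ and
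$T(v+v')=T(v)+T(v')$, then $f(v+v')=f(v)+f(v')$.
\item[(A4)] (\emph{monotonicity}) If $T(v')\subseteq T(v)$ and every vertex of
$T(v)$ outside $T(v')$ minimises $x_i$ over $T(v)$, then $f_i(v')\ge f_i(v)$.
\item[(A5)] (\emph{share invariance}) If $T(v')=T(v)\otimes q$ for a share
vector $q$, then $f(v')=f(v)\otimes q$.
\end{enumerate}

Axiom (A1) implies efficiency and individual rationality. Axiom (A2) includes
the requirement that $f(v)$ depends only on $T(v)$. Axiom (A4) says that a
player does not lose when the only extreme outcomes ruled out are worst ones
for that player. In (A5), every player is a firm whose payoff goes to its
shareholders in the fixed proportions $q$. It should not matter whether the
firms or the shareholders are regarded as the players.

\begin{theorem}\label{main}
A value $f$ on $\D$ satisfies \textup{(A1)--(A5)} if and only if
\[
f=\int_\Theta\zeta^{\alpha,\beta}\,d\rho(\alpha,\beta)+\lambda\,\zeta^\xi ,
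\]
where $\lambda\in[0,1]$, $\rho$ is a nonnegative Borel measure of mass
$1-\lambda$, and $\xi$ is thinning-invariant. The value determines $\rho$, and
it determines the law of $\xi$ if $\lambda>0$.

The same holds on the class of all complete balanced games, with the core in
place of $T(v)$ in the axioms and in the definitions of the averages.
\end{theorem}

We write the proof for $\D$. It uses only that $T(v)\in\PP_N$ and
Lemma~\ref{real}. For balanced games, define $v_{P,r}$ by the same formula on
all coalitions. Its core is again $P\otimes\bar q_r$, and nothing else changes.

\begin{lemma}\label{F}
Let $f$ satisfy \textup{(A1)--(A5)}. Then $f(v)=F(T(v))$ for a map $F$ defined
on all the classes $\PP_N$. This map satisfies the five axioms with arbitrary
polytopes of these classes in place of the sets $T(v)$. In particular,
$F(P+Q)=F(P)+F(Q)$. Moreover, $F(P\times\{0\})=(F(P),0)$.
\end{lemma}
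\begin{proof}
By Lemma~\ref{real} and (A1), we can define $F(P)\in P$ by
$f(v_{P,r})=F(P)\otimes\bar q_r$ for large $r$. Comparing both $r$ and $s$ with
$rs$ through (A2) and (A5) shows that the choice of $r$ is irrelevant. By (A5),
$f(v)=F(T(v))$.

Anonymity and monotonicity pass directly from the games $v_{P,r}$ to $F$.
Additivity follows from $v_{P+Q,r}=v_{P,r}+v_{Q,r}$. Share invariance follows
because $(P\otimes q)\otimes\bar q_r$ and $(P\otimes\bar q_r)\otimes q$ differ
only in the names of the agents.

Finally, apply the share vector $(1,0,\dots,0)$ of length $n+1$ to $P$, and the
one of length $n$ to $P\times\{0\}$. Up to names, this gives the same polytope,
which proves the last claim.
\end{proof}

\begin{lemma}\label{dom}
Let $F$ be as in Lemma~\ref{F}, and let $P,Q\in\PP_N$. If
$P^\omega_i\ge Q^\omega_i$ for all $\omega$, then $F_i(P)\ge F_i(Q)$.
\end{lemma}
\begin{proof}
Write $P[s,t]=\{x\in P:s\le x_i\le t\}$ and $P[t]=P[t,t]$. Let
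$t_0<\dots<t_m$ be the $i$-th coordinates of the vertices of $P$ and $Q$. If
$[t_{j-1},t_j]$ lies within the range of $x_i$ on $P$, put
\[
\delta_j(P)=F_i(P[t_{j-1},t_j])-t_{j-1}\in[0,t_j-t_{j-1}].
\]
Put $\delta_j(P)=t_j-t_{j-1}$ if the interval lies below that range, and
$\delta_j(P)=0$ if it lies above. Repeated use of \eqref{val}, together with
$F_i(P[t])=t$, gives $F_i(P)=t_0+\sum_j\delta_j(P)$. The same formula holds for
$Q$. It suffices to show that $\delta_j(P)\ge\delta_j(Q)$.

By the hypothesis, both ends of the range for $P$ are at least the
corresponding ends for $Q$. So the inequality is clear unless
$[s,t]=[t_{j-1},t_j]$ lies within both ranges. In that case fix a rationally
independent $w$ and put
\[
\theta_P=\frac{h_{P[s]}(w)-h_{P[t]}(w)}{t-s}.
\]
The concave function $y\mapsto h_{P[y]}(w)$ is affine on $[s,t]$, with slope
$-\theta_P$. Hence a maximiser of $(w+\theta e_i)\cdot x$ over $P$ has
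$x_i\le s$ if $\theta<\theta_P$, and $x_i\ge t$ if $\theta>\theta_P$. Define
$\theta_Q$ likewise. If $\theta_Q<\theta_P$, a generic $\theta$ between them
contradicts the hypothesis. So $\theta_P\le\theta_Q$ for a dense set of $w$,
which means that
\[
P[s]+Q[t]\subseteq Q[s]+P[t].
\]

The polytopes $P[s,t]+Q[t]$ and $Q[s,t]+P[t]$ have these two sets as their
bottom faces, and they share the top face $P[t]+Q[t]$. Each is the convex hull
of its top and bottom faces. Monotonicity and additivity now give
$F_i(P[s,t])+t\ge F_i(Q[s,t])+t$.
\end{proof}

\begin{theorem}\label{rep}
The formula $f(v)=\int T(v)^\omega\,d\mu(\omega)$ is a bijection between the
invariant laws $\mu$ and the values satisfying \textup{(A1)--(A5)}. Here the
players are numbered by distinct integers in any way.
\end{theorem}
\begin{proof}
Let $\mu$ be invariant. Axioms (A1)--(A3) are immediate, and (A5) follows from
\eqref{Lq}. In the situation of (A4), either $T(v)^\omega$ lies in $T(v')$ and
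equals $T(v')^\omega$, or its $i$-th coordinate is minimal. So (A4) holds for
each $\omega$ separately.

Conversely, let $f$ satisfy the axioms and take $F$ from Lemma~\ref{F}. By its
last claim, we may pad polytopes with zero coordinates.

\emph{Step 1: a law for player 1.} The functions
$\omega\mapsto P^\omega_1-Q^\omega_1$ form a linear subspace of $C(\Omega)$ that
contains the constants. By Lemma~\ref{dom}, assigning $F_1(P)-F_1(Q)$ to such a
function is well defined, additive and positive. It is therefore continuous in
the supremum norm, and linear. The Hahn--Banach and Riesz theorems give a law
$\nu$ with
\[
F_1(P)=\int P_1^\omega\,d\nu\quad\text{for all }P.
\]
Average $\nu$ over the permutations of $\{2,\dots,m\}$ and take a limit point as
$m\to\infty$. By anonymity the formula persists. So we may assume that finite
permutations fixing $1$ preserve $\nu$.

Apply the formula to the unit simplex on $K+1$ players, including player $1$,
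and to its negative. By anonymity, player $1$ is the heaviest of them with
probability $1/(K+1)$, and the lightest with the same probability.

\emph{Step 2: a law for all players.} Restricting $\nu$ to the players
$2,3,\dots$ and renumbering them gives an exchangeable law $\nu'$. Put
$\mu_r=L_{\bar q_r}\nu'$. We show that $\int P^\omega d\mu_r\to F(P)$.

Fix $P\in\PP_N$ and $i\in N$, and let $\ell$ be the length of the range of $x_i$
on $P$. Give distinct numbers greater than $1$ to all agents in $N\times[r]$
except $(i,1)$. For an unused number $j$, let $\phi_j(\omega)$ be the total
payoff of the agents of $i$ at $(P\otimes\bar q_r)^\omega$ when $(i,1)$ is
numbered $j$. This is $r$ times the payoff of $(i,1)$, so
\[
\int\phi_1\,d\nu=F_i(P),\qquad
\int\phi_j\,d\nu=\int P_i^\omega\,d\mu_r\quad(j>1).
\]
If $j$ is heavier than $j'$, then $\phi_j\ge\phi_{j'}$, because raising a weight
cannot lower the corresponding coordinate of a maximiser.

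We claim that for unused $j,j'>1$,
\begin{equation}\label{infl}
\int|\phi_j-\phi_{j'}|\,d\nu\le\ell/\sqrt r .
\end{equation}
This follows from the standard influence bound for monotone functions. Reserve
two numbers greater than $1$ for each agent of $i$. Given $\omega$ and
$z\in\{\pm1\}^r$, give agent $(i,k)$ the heavier of its two numbers if $z_k=1$
and the lighter otherwise. Let $\Phi(z)$ be the resulting total payoff of these
agents, minus the midpoint of the range of $x_i$. Then $\Phi$ is nondecreasing
and $|\Phi|\le\ell/2$. For uniform $z$,
\[
\sum_k\E\,\big|\Phi|_{z_k=1}-\Phi|_{z_k=-1}\big|
=2\,\E\Big[\Phi(z)\sum_kz_k\Big]\le\ell\sqrt r .
\]
By the symmetry of $\nu$, each of the $r$ terms on the left has $\nu$-integral
$\int|\phi_j-\phi_{j'}|\,d\nu$ when $j\ne j'$. This proves \eqref{infl}.

Take $K$ unused numbers $j_1,\dots,j_K>1$. Outside an event of probability
$2/(K+1)$, player $1$ is heavier than one of them and lighter than another. Then
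$|\phi_1-\phi_{j_1}|\le\sum_l|\phi_{j_l}-\phi_{j_1}|$. Hence
\[
\Big|F_i(P)-\int P_i^\omega\,d\mu_r\Big|
\le\ell\Big(\frac2{K+1}+\frac K{\sqrt r}\Big).
\]
Let $r\to\infty$ and then $K\to\infty$. Any limit point $\mu$ of $(\mu_r)$ is
exchangeable and satisfies $F(P)=\int P^\omega d\mu$ for all $P$.

\emph{Step 3: uniqueness and invariance.} Consider a nonempty event of the form
``$a^1,\dots,a^k$ are all negative''. Choose a rational $u$ with $u\cdot a^j>0$
for all $j$. Let $P$ be the convex hull of $0$ and the points
$a^j/(u\cdot a^j)$. Then $1-u\cdot P^\omega$ is the indicator of the event. Such
events determine a law, so only one law represents $F$.

By \eqref{Lq} and share invariance, $L_q\mu$ also represents $F$. Hence $\mu$ is
invariant. Finally, any invariant law that represents $f$ represents $F$, by
Lemma~\ref{real} and \eqref{Lq}.
\end{proof}

\section{Invariant random orderings}\label{sec:ord}

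For an atomless distribution $G$ on $\R$, let $o(G)$ be the law of the ordering
induced by independent weights with distribution $G$. We also write $o(X)$ if
$X$ has distribution $G$. Increasing affine maps do not change $o(G)$. Hence
the laws $\gamma_{\alpha,\beta}=o(S_{\alpha,\beta})$ are invariant. They
represent the stable averages.

An ordering induced by real weights determines, measurably, the ratios
$(w_i-w_1)/|w_2-w_1|$. By the law of large numbers, an ordering drawn from
$o(G)$ therefore almost surely determines $G$ up to an increasing affine map.
In particular, one can read off $(\alpha,\beta)$ from an ordering drawn from
$\gamma_{\alpha,\beta}$.

The classical description of stable laws does not classify the invariant laws,
for two reasons. An ordering need not come from real weights. Also, $L_q$ might
preserve a mixture while moving its components.

\subsection{Description of the serial laws}

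An ordering of $H_n$ is \emph{serial} if there are an enumeration
$i_1,\dots,i_n$ of $[n]$ and signs $\varepsilon_1,\dots,\varepsilon_n$ such that
each $a\ne0$ has the sign of the first nonzero number $\varepsilon_ka_{i_k}$.
The ordering determines its leading functional up to a positive factor. For
$n\ge3$, no two of the functionals $\pm a_i$ on $H_n$ are positive multiples of
each other. By induction, the ordering determines $i_k$ and $\varepsilon_k$ for
$k\le n-2$.

Let $\Omega_0$ be the closed set of orderings that are serial on every $H_n$. It
contains no ordering induced by real weights.

For any random sign sequence $\xi$, draw $I_1,I_2,\dots$ independently and
uniformly from $[n]$. Give $a\in H_n$ the sign of the first nonzero number
$\xi_ka_{I_k}$, and let $\sigma_n^\xi$ be the law of this serial ordering. Its
restriction to $H_{n'}$, for $n'<n$, is $\sigma_{n'}^{\xi'}$, where $\xi'$ is
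$\xi$ thinned with probability $n'/n$. So if $\xi$ is thinning-invariant, the
$\sigma_n^\xi$ are the marginals of an exchangeable law $\sigma^\xi$. It
represents $\zeta^\xi$.

\begin{lemma}\label{serial}
The invariant laws supported on $\Omega_0$ are exactly the laws $\sigma^\xi$
with $\xi$ thinning-invariant. The law $\sigma^\xi$ determines the law of $\xi$.
\end{lemma}
\begin{proof}
When $L_q$ is applied, draws of agents with zero share are ignored, which thins
$\xi$. The players of the remaining agents are independent and uniform. So
$\sigma^\xi$ is invariant.

For fixed $k$ and large $n$, the first $k$ draws are distinct with probability
close to one. Hence, for any $\xi$, the laws $\sigma_n^\xi$ along any unbounded
set of $n$ determine the law of $\xi$.

Now let $\mu$ be invariant and supported on $\Omega_0$. By exchangeability, its
restriction to $H_m$ is generated by a random sign vector $\varepsilon^m$ and an
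independent uniform enumeration. Along a subsequence of the factorials $m$, the
finite-dimensional distributions of $\varepsilon^m$ converge to those of some
sequence $\xi$.

Fix $n$ and apply $L_{\bar q_r}$ with $r=m/n$. As $m\to\infty$, the players of
the first $k$ agents in the enumeration become independent and uniform on $[n]$.
They exhaust $[n]$ with a probability that tends to one as $k\to\infty$. So the
restriction of $\mu$ to $H_n$ is $\sigma_n^\xi$.

Let $\xi'$ be $\xi$ thinned with probability $s/t$, where $s\le t$ are positive
integers. Restricting from $H_{tn}$ to $H_{sn}$ gives
$\sigma_{sn}^{\xi'}=\sigma_{sn}^\xi$ for all $n$. Thus $\xi'$ and $\xi$ have the
same law.
\end{proof}

\subsection{Limits of sums}

Let $Z_m=\sum_kX_{mk}$ be finite sums of independent atomless variables with
median zero. Assume that every distribution occurring in the $m$-th sum occurs
there at least $R_m$ times, where $R_m\to\infty$. With $X^\pm=\max(\pm X,0)$,
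define for $x>0$
\[
D_m^\pm(x)=\sum_k\E\min\{1,(X_{mk}^\pm/x)^2\},\qquad D_m=D_m^++D_m^- .
\]

\begin{lemma}\label{lim}
For such sums the following hold.
\begin{enumerate}
\item[(a)] Suppose that $D_m^\pm(x)\to c_\pm x^{-\alpha}$ for all $x$, where
$0<\alpha\le2$ and $c_++c_-=1$. Then $o(Z_m)\to\gamma_{\alpha,\beta}$, with
$\beta=c_+-c_-$ if $\alpha<2$ and $\beta=0$ if $\alpha=2$.
\item[(b)] Suppose that $\sup\{D_m(x)-D_m(Cx):D_m(x)\le K\}\to0$ for all
$C,K>1$. Then every limit point of $o(Z_m)$ is supported on $\Omega_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $m$. Put $\Lambda^\pm(x)=\sum_k\Pr(\pm X_k>x)$,
$\Lambda=\Lambda^++\Lambda^-$ and $V(x)=\sum_k\E[X_k^2;|X_k|\le x]$. Then
\[
x^2D^\pm(x)=\int_0^x2y\Lambda^\pm(y)\,dy,\qquad D(x)=\Lambda(x)+V(x)/x^2 .
\]

(a) Since $\Lambda^\pm$ is monotone, the first identity gives
$\Lambda^\pm(x)\to(1-\alpha/2)c_\pm x^{-\alpha}$. The second then gives
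$V(x)\to(\alpha/2)x^{2-\alpha}$. Also $\Pr(|X_k|>x)\le D(x)/R_m\to0$. For
$\alpha<2$, the convergence criterion shows that translates of $Z_m$ converge to
a stable law with the stated parameters.

For $\alpha=2$ we have $\Lambda(x)\to0$ and $V(x)\to1$. A truncated summand $Y$
has median zero, so $(\E Y)^2\le\frac12\E Y^2$ by the Cauchy--Schwarz
inequality. Every subsequence thus has a further one along which the sum of
truncated variances tends to a number in $[1/2,1]$. This number does not depend
on $x$, because $\Lambda\to0$. The criterion gives a nondegenerate normal limit.

In both cases, hyperplanes are null for independent copies of the limit. So the
laws of the orderings converge.

(b) Fix $n$ and $K$. For large $m$ there is an $x$ with $D(x)=K$. Termwise
comparison gives
\[
\tfrac34V(x)/x^2\le D(x)-D(2x),\qquad
\tfrac34\big(\Lambda(y)-\Lambda(Cy)\big)\le D(y)-D(2Cy).
\]
Hence $V(x)/x^2\to0$ and $\Lambda(x)\to K$. Moreover,
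$\eta_C=\sup_{y\ge x}(\Lambda(y)-\Lambda(Cy))\to0$ for each $C$.

Take $n$ independent copies $Z^1,\dots,Z^n$ of the sum. Call a summand
\emph{large} if its absolute value exceeds $x$. By Chebyshev's inequality, the
other summands of each copy add up to $b+o(x)$ in probability, where the
constant $b$ is the same for all copies. The expected number of large summands
is at most $nK$. Except with probability at most $ne^{-K}+o(1)$, every copy has
one. The expected number of pairs of large summands whose absolute values have
ratio in $[1,C]$ is at most $n^2K\eta_C\to0$.

So, outside the exceptional event, $Z^i-b$ is $1+o(1)$ times the summand of
largest absolute value in the $i$-th copy. Furthermore, for any two of the
numbers $|Z^i-b|$, the ratio of the larger to the smaller tends to infinity in
probability.

The constant $b$ cancels in $\sum_ia_iZ^i$ for $a\in H_n$. On any fixed finite
subset of $H_n$, the induced signs therefore agree with a serial ordering with
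probability at least $1-ne^{-K}-o(1)$. As $K$ is arbitrary and $H_n$ has
finitely many serial orderings, the claim follows.
\end{proof}

Let $\mathcal S$ consist of the laws $\gamma_{\alpha,\beta}$ and of all laws
supported on $\Omega_0$.

\begin{lemma}\label{compact}
The map $(\alpha,\beta)\mapsto\gamma_{\alpha,\beta}$ is continuous on $\Theta$,
and $\mathcal S$ is compact.
\end{lemma}
\begin{proof}
For $\alpha<2$, take an atomless $X$ with median zero and
$\Pr(\pm X>x)=\frac{1\pm\beta}2x^{-\alpha}$ for large $x$. For $\alpha=2$, take a
centred normal $X$. Suitably scaled sums of $R$ copies of $X$ have
$D^\pm(x)\to\frac{1\pm\beta}2x^{-\alpha}$ as $R\to\infty$, locally uniformly on
$(0,\infty)$. By Lemma~\ref{lim}(a), their orderings converge in law to
$\gamma_{\alpha,\beta}$.

Let $(\alpha_m,\beta_m)\in\Theta$ converge in $[0,2]\times[-1,1]$. Choose such a
sum $Z_m$ with at least $m$ terms, so that $o(Z_m)$ is within $1/m$ of
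$\gamma_{\alpha_m,\beta_m}$ in a fixed metric. Require also that $D_m^\pm$ is
within $1/m$ of its limit on the interval where $1/m\le x^{-\alpha_m}\le m$. If
$\lim\alpha_m>0$, then Lemma~\ref{lim}(a) applies to $(Z_m)$. If
$\alpha_m\to0$, then Lemma~\ref{lim}(b) applies. Since the laws supported on
$\Omega_0$ form a closed set, both claims follow.
\end{proof}

\subsection{Classification}

\begin{theorem}\label{inv}
A law $\mu$ on $\Omega$ is invariant if and only if
$\mu=\int\gamma_{\alpha,\beta}\,d\rho+\lambda\sigma^\xi$, with
$\rho,\lambda,\xi$ as in Theorem~\ref{main}. It determines $\rho$, and it
determines the law of $\xi$ if $\lambda>0$.
\end{theorem}
\begin{proof}
Such mixtures are invariant. For the converse, we construct share vectors that
do not depend on $G$, and most of which move any given $o(G)$ close to
$\mathcal S$.

\emph{Step 1: the share vectors.} Call $\varphi\colon\R\to(0,\infty)$
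\emph{tame} if $e^{-2s}\varphi(y)\le\varphi(y+s)\le\varphi(y)$ for all $y$ and
all $s\ge0$. Fix $m\ge2$, and let $\kappa$ be the centred normal distribution
with variance $m$. Choose positive rationals $p_1,\dots,p_d$ such that, for all
tame $\varphi$ and all $y$,
\begin{equation}\label{approx}
\Big|\frac1d\sum_{k=1}^d\varphi(y-\log p_k)-(\kappa*\varphi)(y)\Big|
\le\frac1m(\kappa*\varphi)(y).
\end{equation}
To see that this is possible, consider the functions
$s\mapsto\varphi(y-s)/\varphi(y)$. They are equicontinuous on bounded intervals,
are bounded by $e^{2|s|}$, and have $\kappa$-integral at least $1/2$. So it
suffices to truncate $\kappa$ and discretise it finely with equal masses.

For $t\in\{m+1,\dots,2m\}$, repeat each $p_k$ exactly $\lceil e^t\rceil$ times
and normalise. Call the resulting share vector $q(m,t)$.

\emph{Step 2: most $t$ are good.} Let $G$ be atomless. Translate it to have
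median zero, and let $X$ have distribution $G$. The functions
\[
\varphi_\pm(y)=\E\min\{1,(X^\pm)^2e^{-2y}\}
\]
are tame. Put $u_\pm=d\,(\kappa*\varphi_\pm)$ and $u=u_++u_-$. These functions
are smooth and tame, and $u$ decreases from $d$ to $0$ with $u'<0$. The product
of any of them with $e^{y^2/(2m)}$ is a positive mixture of exponential
functions of $y$, and so it is log-convex. Thus
\begin{equation}\label{semi}
(\log u)''\ge-1/m,\qquad(\log u_\pm)''\ge-1/m .
\end{equation}

Let $a=-(\log u)'$, so that $0<a\le2$. For real $t>0$, define $y_t$ by
$u(y_t)=e^{-t}$, and put $A(t)=a(y_t)^2$. As $dy_t/dt=1/a(y_t)$, inequality
\eqref{semi} gives
\[
A'(t)=2a'(y_t)\le2/m .
\]
Since $0\le A\le4$, the total variation of $A$ on $(0,3m]$ is at most $16$.

Call $t\in\{m+1,\dots,2m\}$ \emph{good for $G$} if $A$ oscillates by at most
$m^{-1/3}$ on $[t-m^{1/3},t+m^{1/3}]$. No point lies in more than $3m^{1/3}$ of
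these intervals. So at most $48m^{2/3}$ values of $t$ are not good.

\emph{Step 3: good $t$ lead to $\mathcal S$.} Let $m\to\infty$, let $G_m$ be
arbitrary atomless distributions, and let $t=t_m$ be good for $G_m$. We claim
that every limit point of $L_{q(m,t)}o(G_m)$ lies in $\mathcal S$.

This law is $o(Z_m)$, where $Z_m$ is the sum of $\lceil e^t\rceil$ independent
copies of $p_ke^{-y_t}X$ for each $k$. Put $U_m^\pm(s)=u_\pm(y_t+s)/u(y_t)$ and
$U_m=U_m^++U_m^-$. By \eqref{approx},
\begin{equation}\label{DU}
D_m^\pm(e^s)=(1+o(1))\,U_m^\pm(s)\quad\text{uniformly in }s.
\end{equation}
Pass to a subsequence along which $a(y_t)\to\alpha\in[0,2]$. By goodness,
\begin{equation}\label{slope}
(\log U_m)'(s)\to-\alpha\quad\text{uniformly on }
\{s:|\log U_m(s)|\le m^{1/3}\}.
\end{equation}
By tameness this set contains all $s$ with $|s|\le m^{1/3}/2$. Hence
$U_m(s)\to e^{-\alpha s}$.

Suppose that $\alpha>0$. By \eqref{semi}, the functions
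$e^{\alpha s+s^2/(2m)}U_m^\pm(s)$ are convex. They are positive and their sum
tends to $1$. Along a further subsequence they converge to bounded convex
functions on $\R$, that is, to constants $c_\pm$ with sum $1$. By \eqref{DU},
Lemma~\ref{lim}(a) applies.

Suppose that $\alpha=0$, and fix $C$ and $K$. By \eqref{DU} and \eqref{slope},
$D_m(Cx)/D_m(x)\to1$ uniformly where $1/m\le D_m(x)\le K$. Where $D_m(x)<1/m$,
we have $D_m(x)-D_m(Cx)<1/m$. So Lemma~\ref{lim}(b) applies. This proves the
claim.

\emph{Step 4: approximation by independent weights.} Every exchangeable $\mu$ is
a limit of finite mixtures of laws $o(G)$. To see this, fix a finite set
$B\subset H_n\setminus\{0\}$ and a large $M$. For each $\omega$, choose real
weights $w_1,\dots,w_M$ that agree with $\omega$ on all images of $B$ under
injections $[n]\to[M]$. Finitely many choices suffice for all $\omega$.

Let $G_\omega$ be the distribution of a uniformly chosen $w_j$ plus a continuous
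noise too small to affect these signs. With probability at least $1-n^2/M$, $n$
independent samples use distinct indices. Given this, and with $\omega$ drawn
from $\mu$, their signs on $B$ are distributed as under $\mu$, by
exchangeability.

\emph{Step 5: conclusion.} Let $\mu$ be invariant. Let $\psi\in C(\Omega)$ have
nonpositive integral under every law in $\mathcal S$, and put
\[
\psi_m=\frac1m\sum_{t=m+1}^{2m}\psi\circ L_{q(m,t)} .
\]
By Steps 2 and 3, $\limsup_m\sup_G\int\psi_m\,do(G)\le0$. Each $\psi_m$ is
continuous, so invariance and Step 4 give
\[
\int\psi\,d\mu=\int\psi_m\,d\mu\le\sup_G\int\psi_m\,do(G).
\]
Hence $\int\psi\,d\mu\le0$. By the separation theorem, $\mu$ lies in the closed
convex hull of $\mathcal S$. By Lemma~\ref{compact}, it is the barycentre of a
probability measure on $\mathcal S$. Therefore
\[
\mu=\int\gamma_{\alpha,\beta}\,d\rho+\lambda\mu_0
\]
with $\mu_0$ supported on $\Omega_0$.

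Here $\lambda\mu_0$ is the restriction of $\mu$ to $\Omega_0$. The measure
$\rho$ is the distribution of the parameters read off from the orderings outside
$\Omega_0$. So both are unique. If $\lambda>0$, then $\mu_0$ is invariant,
because $\mu$ and all $\gamma_{\alpha,\beta}$ are. Lemma~\ref{serial} completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Combine Theorems~\ref{rep} and~\ref{inv}.
\end{proof}

\section{Two distinguished values}\label{sec:two}

Both results of this section hold on $\D$ and, with the core in place of $T(v)$,
on complete balanced games.

\emph{Strong share invariance} is (A5) with a separate share vector $q^i$, of
any length, for each player $i$. Thus $x\otimes q$ is replaced by
$(x_iq^i_k)_{i,k}$. In particular, no single player can gain by appearing under
several names with fixed shares.

\begin{theorem}\label{cauchy}
The Cauchy average $\zeta^{1,0}$ is the only value that satisfies
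\textup{(A1)--(A4)} and strong share invariance.
\end{theorem}
\begin{proof}
A convex combination of independent standard Cauchy variables is standard
Cauchy. So $\zeta^{1,0}$ satisfies the axioms.

Conversely, the strong axiom passes to $F$ as in Lemma~\ref{F}. Let $J\omega$
give $(a_1,a_2,\dots)$ the sign that $\omega$ gives $(a_1/2,a_1/2,a_2,\dots)$.
On real weights, $J$ replaces the first two weights by their mean. By Step 3 of
the proof of Theorem~\ref{rep}, the representing law satisfies $J\mu=\mu$.
Almost surely, $J$ changes neither membership in $\Omega_0$ nor the parameters
read off from the ordering.

Among three players, player $1$ comes first with probability $1/3$ under
$\sigma^\xi$, and with probability $2/4$ under $J\sigma^\xi$. Hence $\lambda=0$.

For the stable part, normalise the weights so that their limiting empirical
distribution is $S_{\alpha,\beta}$. Then $(\alpha,\beta,w_1)$ is a function of
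the ordering, and $J$ turns it into $(\alpha,\beta,(w_1+w_2)/2)$. So, for
$\rho$-almost all parameters, the mean of two independent copies of
$S_{\alpha,\beta}$ has law $S_{\alpha,\beta}$. Thus $\rho$ is concentrated at
$(1,0)$.
\end{proof}

The formula $v(i)+\Delta/n$ suggests a different requirement. A value gives
\emph{fair shares} if, for all $v$ and $i$,
\[
f_i(v)\ge\min_{T(v)}x_i+\frac1n\Big(\max_{T(v)}x_i-\min_{T(v)}x_i\Big).
\]

\begin{theorem}\label{alexia}
The average of the lexicographic maxima of $T(v)$ is the only value that
satisfies \textup{(A1)--(A5)} and gives fair shares.
\end{theorem}
\begin{proof}
This value gives fair shares, since each player comes first with probability
$1/n$.

For the converse, let $N=[4]$, $v(i)=0$ and $v(N)=4$. Let the only other known
coalitions be the three pairs in $\{2,3,4\}$, each with worth $2$. By
Lemma~\ref{T},
\[
T(v)=\conv\{(1,1,1,1),(0,0,2,2),(0,2,0,2),(0,2,2,0)\}.
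\]
This simplex is also the core of the complete game $S\mapsto\min_{T(v)}x(S)$.

Let $E_i$ be the event that $e_i+e_j-e_k-e_l$ is positive whenever
$\{i,j,k,l\}=N$. Then $f_1(v)=\mu(E_1)$. On $E_i$, player $i$ is the heaviest,
so the four events are disjoint. They are equally likely. Fair shares require
$f_1(v)\ge1/4$, so almost surely one of them occurs.

None of them occurs if three weights are close together and the fourth is
distinctly lower. This has positive probability under every stable law, so
$\rho=0$. None occurs in a serial ordering with first sign $-1$ either. Hence
$\xi_1=1$ almost surely. After thinning with probability $1/2$, the $k$-th term
comes first with positive probability, independently of $\xi$. Therefore
$\xi\equiv1$.
\end{proof}

\section{Conclusion}\label{sec:con}

Under (A1)--(A5), the extensions of the average value to arbitrary known
coalitions are exactly the mixtures of stable and serial averages. Minimal games
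cannot distinguish between them. The same is true of classical convex games.
There every law selects the marginal vector of a uniformly random
order~\cite{Sha}, so every value in Theorem~\ref{main} is the Shapley value.

The proof uses arbitrarily large player sets, and it gives no classification for
a fixed number of players. We do not know whether monotonicity follows from the
other four axioms. It enters only through Lemma~\ref{dom}. It would also be
interesting to treat quasi-balanced extensions, where the $\tau$-value is not
linear.

\end{document}
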